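# Threshold neurons become lookup tables beyond the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with an unstable step size lowers the biases of ReLU neurons, and the resulting "threshold neurons" have been proposed as a reason why large step sizes help generalization. We determine what this mechanism does in a fully trained two-layer ReLU network with a smooth, even, Lipschitz loss. For width $m$ and step size $\eta=c/m$, we prove convergence to a global minimizer and compute the learned function exactly as $m\to\infty$. The result covers any finite set of inputs in the open unit ball, almost all labels and, after a warm-up, any $c$ above the stability threshold. The hidden layer moves by a macroscopic amount, along a flow that does not depend on the labels. As $c$ grows, almost every live neuron ends up firing on exactly one training input. For inputs in convex position, the network becomes a lookup table on their convex hull and its test loss diverges like $\sqrt c$, even when the target is constant. Flat networks of this "shattered" kind were known to exist and had been seen in experiments. We prove that gradient descent selects them.

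## 1 Introduction

What does a neural network learn when its step size is too large to be stable? Ahn et al. (2023) gave an appealing answer for a two-parameter approximation of a ReLU network. The output weight bounces, the bouncing pushes the bias down, and the neuron becomes a threshold unit that can filter noise. The following task shows that the same mechanism has a second side.

***Motivating example.*** Draw $x_1,\dots,x_n$ uniformly from the unit sphere of $\mathbb R^d$, $d\ge2$, and give every point the label $y_i=1$. With $\tilde x=(x,1)$ and $\sigma(s)=\max(s,0)$, consider
$$f(x)=\sum_{j=1}^m a_j\,\sigma(\langle w_j,\tilde x\rangle).\tag{1}$$
Start from standard Gaussian $w_j$ and $a_j=0$. Train all parameters by gradient descent (GD) on the log-cosh loss with constant step size $c/m$, and let $m\to\infty$. We prove the following.

- ***Stable step sizes solve the task.*** For small $c$ and large $n$, the trained network is uniformly close to $1$ on the sphere.
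- ***Large step sizes fit the data with one input per neuron.*** For large $c$, GD still reaches zero training loss. The fraction of neurons that fire on two or more inputs tends to zero as $c\to\infty$.
- ***The result is a lookup table.*** As $c\to\infty$, the prediction tends to $0$ throughout the convex hull of the inputs, except at the inputs themselves. The test loss grows like $\sqrt c$.

### 1.1 Scope of this work

We study the general question behind this example.

> **Q.** Which network does GD converge to beyond the stability threshold, and what do its threshold neurons compute?

The edge of stability (EoS) picture of Cohen et al. (2021) predicts that the sharpness, the top eigenvalue of the Hessian, settles near $2/\eta$. This cannot answer the question. Take the good network found with small $c$ and rescale $(a_j,w_j)$ to $(a_j/s,sw_j)$. For suitable $s$, we get a global minimizer with the same sharpness as the lookup table and with small test loss. To see which one GD selects, we must follow its trajectory. This takes order $m^2$ steps, during which a constant fraction of the neurons cross kinks of the ReLU.

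### 1.2 Our contributions

***An exact infinite-width limit beyond the threshold.*** Below the threshold, a wide network converges to a kernel interpolant. Theorem 1 gives the counterpart above it, identifying the final position of every neuron, the final tangent kernel and the learned function. The proof rests on two positivity properties. The ReLU kernel has positive entries, so all residuals can bounce in phase. When they do, every kink crossing pushes a neuron in the same direction, which bounds the total effect of all crossings.

***A proof of neural shattering for GD.*** Theorem 2 shows that large step sizes leave each neuron with a single input. Theorem 3 finds the limiting function and the exact growth of its test loss. It also shows that all $n$ nonzero Hessian eigenvalues end at $2/\eta$.

***The mean model as a special case.*** For orthonormal inputs and moderate step sizes, our limit reduces to the bias law of Ahn et al., now with untied, trained input weights and finitely many samples (Proposition 3).

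### 1.3 Related work

***Edge of stability.***

*Simple models.* Our starting point is Ahn et al. (2023). We take from them the use of convex, even, Lipschitz losses, the link between bouncing and biases, and the division into a bouncing phase and a convergence phase. The quasi-static view of bouncing is due to Ma et al. (2022). Zhu et al. (2023) analyze a scalar model. Song and Yun (2023) treat networks trained on one example and ask which curve the oscillations follow for several examples; equation (3) answers this in our setting. Nguyen et al. (2026) analyze a two-neuron ReLU classifier on three points, and Cai et al. (2024) study large steps for smooth networks under the logistic loss. Lewkowycz et al. (2020) observed that wide networks can leave the kernel regime of Jacot et al. (2018) and Chizat et al. (2019) at large step sizes.

*Effective dynamics.* The principle that oscillations cause a drift toward lower sharpness appears in Arora et al. (2022) and Damian et al. (2023). Continuous-time descriptions are developed by Cohen et al. (2025), Berthier (2026) and Regis and Chewi (2026). Period-two orbits are studied by Gan (2026) and Litman (2026). Our flow is an instance of the same principle. To our knowledge, no earlier work derives the learned function of a ReLU network in this regime from random initialization on general data.

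***Step size and generalization.*** Stable minima of univariate ReLU networks are regular and generalize in the interior of the data (Mulayoff et al., 2021; Qiao et al., 2024). In higher dimension, Wen et al. (2023) construct flat networks that memorize with one input per neuron. Closest to our conclusion is Liang et al. (2025), who named *neural shattering*, observed it in GD with the squared loss, and proved lower bounds over the class of all flat solutions. These theorems do not say which flat solution GD finds. Kamber and Parhi (2026) study a different harm of large steps, to length generalization.

## 2 The wide ReLU network

### 2.1 Setting and assumptions

We run GD on $\sum_{i=1}^n\ell(f(x_i)-y_i)$, with $n\ge2$ and $\sigma'(0)=0$. The step size at iteration $t$ is $c_t/m$. The schedule $c_t>0$ does not depend on $m$ and equals $c$ for all large $t$. We write $\eta=c/m$.

***Assumptions.***

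- **(A1)** $\ell$ is even and $C^2$, with $\ell(0)=0$ and $\ell''(0)=1$. For $s>0$, $\ell''$ is strictly decreasing and $0<\ell''(s)\lesssim1-\ell'(s)\lesssim s^{-2}$.
- **(A2)** The inputs are distinct, and $G_{ik}:=\langle\tilde x_i,\tilde x_k\rangle>0$ for all $i,k$.
- **(A3)** Initially $a_j=0$ and $w_j=\omega_j$, where $\omega_1,\omega_2,\dots$ are independent copies of a centered nondegenerate Gaussian vector $\omega$.

Both $\log\cosh s$ and $\sqrt{1+s^2}-1$ satisfy (A1). Assumption (A2) holds for distinct inputs in the open unit ball, or with nonnegative coordinates, or on the unit sphere with no antipodal pair.

***Notation.*** For $w\in\mathbb R^{d+1}$, let $z_i(w)=\langle w,\tilde x_i\rangle$ and $h(w)=(\sigma(z_i(w)))_{i\le n}$. Let $J(w)$ be the matrix with columns $\mathbb 1\{z_i(w)>0\}\,\tilde x_i$. A neuron *fires* on $x_i$ if $z_i(w)>0$, and it is *live* if it fires on some input. We apply $\ell'$ to vectors entrywise.

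The initial kernel $K(0)=\mathbb E[h(\omega)h(\omega)^\top]$ is positive definite with positive entries. Its top two eigenvalues are $\lambda_1>\lambda_2$.

The *tangent kernel* is the Gram matrix of the parameter gradients of $f(x_1),\dots,f(x_n)$. At a global minimizer away from the kinks, it has the same nonzero eigenvalues as the Hessian. We use its top eigenvalue as the sharpness of any global minimizer.

### 2.2 Two regimes depending on the step size

For a bounded number of iterations, the hidden layer hardly moves. The residuals $f(x_i)-y_i$ then follow
$$u^\circ_{t+1}=u^\circ_t-c_tK(0)\,\ell'(u^\circ_t),\qquad u^\circ_0=-y.\tag{2}$$
If $c<2/\lambda_1$, they decay to zero. This is the ***kernel regime***.

If $c>2/\lambda_1$, we are in the ***EoS regime***. Call a matrix $M$ *supercritical* if it is symmetric positive definite, has positive entries, and has top eigenvalue above $2$. By Lemma 1 below, the equation
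$$2U=M\,\ell'(U)\tag{3}$$
then has a unique solution $U(M)$ with positive entries. So (2) has a two-cycle $\pm U(cK(0))$ on which all residuals bounce in phase. We say that the schedule ***synchronizes*** if $(-1)^tu^\circ_t$ converges to $U(cK(0))$ or to its negative.

**Proposition 1** (synchronization; see Appendix A). *Let $c>2/\lambda_1$.*

1. *If $c<2/\lambda_2$, the constant schedule synchronizes for almost every $y$.*
2. *Fix $c_0\in(2/\lambda_1,2/\lambda_2)$. Hold $c_0$ for $L$ steps and then move linearly to $c$ in $L$ steps. For almost every $y$ and every $c$, this schedule synchronizes when $L$ is large enough.*
3. *If $y\ne0$ has nonnegative entries, the constant schedule synchronizes for all sufficiently large $c$.*

To guess the effect of bouncing, take two steps in which the loss derivatives are $g$ and $-g$, and ignore the kinks. The first-order terms cancel. The weight $w$ moves by $-\eta^2(g\cdot h)Jg$, and $a$ moves by $-\eta^2|Jg|^2a$. In the time $\tau=\eta^2t/2$, this suggests the ***threshold flow*** for the neuron $W(\tau;\omega)$ started at $W(0;\omega)=\omega$:
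$$\dot W=-\big(g\cdot h(W)\big)\,J(W)g,\qquad g(\tau)=\ell'\big(U(cK(\tau))\big),\qquad K(\tau)=\mathbb E\big[h(W)h(W)^\top\big].\tag{4}$$
The center $A(\tau;\omega)$ of the oscillating weight $ma$ should satisfy
$$\dot A=-|J(W)g|^2A+h(W)\cdot\beta(\tau),\qquad\mathbb E[A\,h(W)]=y,\qquad A(0;\omega)=h(\omega)\cdot K(0)^{-1}y,\tag{5}$$
where $\beta(\tau)\in\mathbb R^n$ is the multiplier that maintains the constraint.

### 2.3 Results

**Proposition 2** (threshold flow; see Appendix B). *Let $c>2/\lambda_1$. Equations (4) and (5) have a unique solution on a maximal interval $[0,\tau_*)$ on which $cK(\tau)$ is supercritical. As $\tau\to\tau_*\le\infty$, the triple $(W,A,K)$ converges to a limit $(W_*,A_*,K_*)$. The matrix $cK_*$ is positive definite, with positive entries and top eigenvalue $2$. A live neuron stays live, and its bias and all its preactivations $z_i$ strictly decrease.*

In the kernel regime, let $(W_*,A_*,K_*)$ denote the values at $\tau=0$. In both regimes, define
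$$F_c(x)=\mathbb E\big[A_*\,\sigma(\langle W_*,\tilde x\rangle)\big].$$

**Theorem 1** (the network found by GD; see Appendix C). *Assume (A1)–(A3). Suppose that either $c_t\equiv c<2/\lambda_1$, or $c>2/\lambda_1$ and the schedule synchronizes. Almost surely, GD converges to a global minimizer for all large $m$. As $m\to\infty$, these minimizers satisfy:*

1. *$\max_{j\le m}|w_j-W_*(\omega_j)|/|\omega_j|\to0$.*
2. *$\eta$ times the tangent kernel tends to $cK_*$. In the EoS regime, the sharpness is thus $(2+o(1))/\eta$.*
3. *$f(x)\to F_c(x)$ for every $x$, and $|f(x)|\le C(1+|x|)$ with $C$ independent of $m$.*

The labels do not appear in (4). So although the features change by order one, their final values are determined by the inputs, the initialization, the loss and the step size.

## 3 Understanding what the threshold neurons compute

### 3.1 Moderate step sizes and the mean model

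Let $\Phi$ be the standard normal distribution function, and let $\bar\sigma(b)=\mathbb E\,\sigma(\xi+b)$ for $\xi\sim\mathcal N(0,1)$.

**Proposition 3** (orthonormal inputs; see Appendix D.3). *Let $x_1,\dots,x_n$ be the standard basis of $\mathbb R^n$, let $\omega\sim\mathcal N(0,I_n)\otimes\mathcal N(0,1/n)$, and let $c=c'/n$ with $c'>4\pi$. As $n\to\infty$, the probability that $W_*(\omega)$ fires on a given input tends to $\Phi(b)$, where $b<0$ solves $c'\bar\sigma(b)^2=2$.*

This is the stability condition of the mean model of Ahn et al. (2023). In their normalization $c'=\eta d^2/2$, so $c'=4\pi$ is their threshold $8\pi/d^2$. For large $c'$, the firing probability is asymptotic to $\sqrt{2\log c'/c'}$.

### 3.2 Large step sizes and the polygonal flow

Now fix the data and let $c$ grow. The bounces become large, so $g$ is close to the all-ones vector for a long time. Let $W^\circ$ solve the first equation of (4) with $g\equiv(1,\dots,1)$.

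Under $W^\circ$, a live neuron travels along a polygon and loses one input at each corner. It approaches a point $P\omega$ at which its last positive preactivation vanishes. Define
$$\varphi_i(\omega)=\lim_{\tau\to\infty}e^{G_{ii}\tau}h_i(W^\circ(\tau;\omega)),\qquad\psi_i(x)=\frac{\mathbb E[\varphi_i\,\sigma(\langle P\omega,\tilde x\rangle)]}{\sqrt{2\,\mathbb E\varphi_i^2}}.$$
We use $\psi_i$ only when the inputs are in *convex position*, meaning that each is a vertex of their convex hull. This holds on a sphere and for affinely independent inputs. The denominator is then positive, and $\psi_i$ is a convex function that vanishes on the hull.

The true flow stops just short of $P\omega$, with activations of order $c^{-1/2}$ on the training set. Fitting the labels then requires $A_*$ of order $\sqrt c$. Outside the hull the activations remain of order one, so the prediction blows up.

### 3.3 Results for large step sizes

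**Theorem 2** (one input per neuron; see Appendix D.1). *Assume (A1)–(A3). There are $C,\gamma>0$, independent of $c$ and $y$, such that the following holds for all large $c$ and every synchronizing schedule. Consider the neurons that are live at initialization but do not fire on exactly one input at convergence. Almost surely, their fraction is at most $Cc^{-\gamma}+o(1)$ as $m\to\infty$.*

**Theorem 3** (lookup table; see Appendix D.2). *Suppose also that the inputs are in convex position. As $c\to\infty$:*

1. *$cK_*\to2I_n$.*
2. *$F_c(x_i)=y_i$ for all $i$, and $F_c(x)\to0$ at every other point of the convex hull.*
3. *$F_c(x)/\sqrt c\to\sum_iy_i\psi_i(x)$ for every $x\in\mathbb R^d$.*
4. *For every test pair $(X,Y)$ with finite first moments,*
$$\frac{\mathbb E\,\ell(F_c(X)-Y)}{\sqrt c}\longrightarrow\mathbb E\Big|\sum_iy_i\psi_i(X)\Big|.$$
*The limit is positive if the support of $X$ contains a $C^1$ curve passing with nonzero velocity through some $x_i$ with $y_i\neq0$.*

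**Corollary** (motivating example). *In the motivating example, the following holds almost surely in the limit $m\to\infty$. For $c<2/\lambda_1$, the trained network satisfies $|f(x)-1|\le\sqrt\pi\min_i|x-x_i|$ on the sphere. As $c\to\infty$, its test loss is asymptotic to a positive multiple of $\sqrt c$.*

*Proof.* The second claim combines Proposition 1(3) with Theorems 1 and 3. For the first, note that $\mathbb E[\sqrt\pi\,\sigma(\langle\omega,\tilde x\rangle)]=1$ on the sphere. So $A(0)$ is the orthogonal projection of the constant $\sqrt\pi$ onto the span of the $h_i$. For every $i$,
$$1-F_c(x)=\mathbb E\big[(\sqrt\pi-A(0))\,\big(\sigma(\langle\omega,\tilde x\rangle)-h_i(\omega)\big)\big],$$
and Cauchy–Schwarz gives the bound. ∎

## 4 Conclusion

In a wide ReLU network, synchronized bouncing creates threshold neurons without consulting the labels. Moderate step sizes give the thresholds predicted by the mean model. Large ones raise the thresholds until each neuron sees one example. Several questions remain.

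- ***Finite width.*** We take $m\to\infty$ before $c\to\infty$, and we do not bound the width needed in terms of $n$, $d$ and $c$.
- ***Other losses and initializations.*** The proof uses the stable two-cycle supplied by (A1), and it starts from zero output weights. It does not cover the squared loss used by Liang et al. (2025).
- ***Unsynchronized bouncing.*** With labels of both signs, a large step size and no warm-up, recursion (2) may approach a cycle with mixed signs. We do not describe that case.

# Appendix

***Conventions.*** The symbols $\le$ and $<$ are entrywise, and $\preceq$ is the semidefinite order. We write $C$ and $\kappa$ for large and small positive constants.

The trajectory of a neuron is positively homogeneous in its starting point. We therefore restrict $\omega$ to the unit sphere and write $\|\cdot\|$ for the supremum norm there. Let $\langle\cdot\rangle$ denote integration against
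$$\nu_m=\frac1m\sum_{j\le m}|\omega_j|^2\,\delta_{\omega_j/|\omega_j|}.$$
Almost surely, $\nu_m$ converges weakly to a measure $\nu$ whose density is bounded above and below. We work on this event and write $\mathbb E$ for integration against $\nu$. On 2-homogeneous functions, this agrees with the Gaussian expectation.

## A Proofs for the frozen dynamics

Let $H_M(p)=M\ell'(p)-p$. Recursion (2) says that $p_t=\pm(-1)^tu_t^\circ$ satisfies $p_{t+1}=H_{c_tK(0)}(p_t)$.

**Lemma 1** (the two-cycle). *Let $M$ be supercritical.*

1. *$H_M$ has a unique positive fixed point $U(M)$, and $U$ is $C^1$ in $M$.*
2. *For each compact set $\mathcal K$ of supercritical matrices, there are $\delta,C>0$ and $\theta<1$ with the following property. Let $M_t\in\mathcal K$ and $\zeta\le\delta$. Suppose that $|M_{t+1}-M_t|\le\zeta$, $|p_{t+1}-H_{M_t}(p_t)|\le\zeta$ and $|p_0-U(M_0)|\le\delta$. Then*
$$|p_t-U(M_t)|\le C\big(\theta^t|p_0-U(M_0)|+\zeta\big).$$
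3. *Every orbit of $H_M$ is bounded, and its limit points are fixed points.*

Part 1 uses the classical argument for concave monotone maps (Krasnosel'skii, 1964). The energy in part 3 is related to those of Marcus and Westervelt (1989) and Litman (2026).

*Proof.* (1) The map $Q(p)=M\ell'(p)/2$ is increasing and bounded. It satisfies $Q(p)>p$ when $p$ is a small positive multiple of the Perron vector of $M$. Iterating from such a $p$ gives a positive fixed point.

Suppose that $U,U'$ are positive fixed points with $s=\min_iU_i/U_i'<1$. Strict concavity of $\ell'$ gives $U\ge Q(sU')>sU'$, a contradiction. Exchanging $U$ and $U'$ proves uniqueness.

Let $D=\operatorname{diag}\ell''(U_i)$. Concavity also gives $MDU<M\ell'(U)=2U$. So the positive matrix $MD$ has spectral radius below $2$, and the implicit function theorem applies.

(2) The matrix $M^{1/2}DM^{1/2}-I$ is symmetric with spectrum in $(-1,1)$. Hence $H_M$ contracts a neighborhood of $U(M)$ in the norm $|M^{-1/2}\cdot|$, uniformly over $\mathcal K$. In one step, this norm changes by a factor $1+O(\zeta)$ and the fixed point moves by $O(\zeta)$. The bound follows by induction.

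(3) The function $\Psi(p)=p^\top M^{-1}p-\sum_i\ell(p_i)$ is coercive. If $p'=H_M(p)$, then $M^{-1}(p+p')=\ell'(p)$, so
$$\Psi(p')-\Psi(p)=-\sum_i\big[\ell(p_i')-\ell(p_i)-\ell'(p_i)(p_i'-p_i)\big].$$
This is negative unless $p'=p$, which proves the claim. ∎

*Proof of Proposition 1.* Put $M=cK(0)$.

(1) A fixed point $p\ne0$ satisfies $2p=MDp$ for a diagonal $D$ with $0\prec D\preceq I$. The second eigenvalue of $MD$ is at most $c\lambda_2<2$. So $p$ is a multiple of the Perron vector of $MD$, and $p=\pm U(M)$. By Lemma 1(3), every orbit converges to one of $0$ and $\pm U(M)$.

The derivative $M-I$ at $0$ expands the Perron vector of $M$ and contracts its orthogonal complement. While two orbits stay in a small closed ball around $0$, a difference that starts in a cone around the Perron vector stays in the cone and grows geometrically. Hence the set of points whose orbits never leave that ball meets each line in the Perron direction at most once. This set is null.

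The Jacobian determinant of $H_M$ is a nonzero polynomial in the numbers $\ell''(p_i)$, and $\ell''$ is at most two-to-one. So the determinant is nonzero almost everywhere, and preimages of null sets are null. Thus almost no orbit converges to $0$.

(2) By part 1, the first $L$ steps bring $p_t$ arbitrarily close to $U(c_0K(0))$, for the right choice of sign. Apply Lemma 1(2) with $\zeta=O(1/L)$ during the ramp and with $\zeta=0$ afterwards.

(3) Here constants are independent of $c$. Start from $p_0=y$. For large $c$, all entries of
$$p_1=M\ell'(y)-y\qquad\text{and}\qquad p_2=M\big(\ell'(p_1)-\ell'(y)\big)+y$$
are at least $\kappa c$. The identity
$$p_{t+1}-p_{t-1}=M\big(\ell'(p_t)-\ell'(p_{t-1})\big)\tag{6}$$
and (A1) then give $|p_3-p_1|\lesssim1/c$.

On the convex set $\mathcal U=\{p>0:\ell''(p_i)\le2/(c\lambda_1)\text{ for all }i\}$, the map $H_M$ is nonexpansive in the norm $|K(0)^{-1/2}\cdot|$. We have $p_1,p_2\in\mathcal U$. Suppose that $p_1,\dots,p_t\in\mathcal U$. Then $|p_{t+1}-p_{t-1}|\lesssim1/c$, so (6) gives $|\ell'(p_t)-\ell'(p_{t-1})|\lesssim c^{-2}$.

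Also $p_t+p_{t-1}=M\ell'(p_{t-1})\ge\kappa c$. In each coordinate, one of the two vectors is therefore of order $c$, and so $1-\ell'(p_{t-1})\lesssim c^{-2}$. Since $\log(1-\ell')$ is Lipschitz, the same bound holds for $p_{t+1}$. By (A1), $p_{t+1}\in\mathcal U$.

The orbit thus stays in the closed set $\mathcal U$. By Lemma 1, it converges to $U(M)$. ∎

## B Proofs for the threshold flow

***One neuron.*** First prescribe a continuous $g(\tau)\in(0,1]^n$, and put $V(w,g)=(g\cdot h(w))J(w)g$. Along $\dot W=-V(W,g)$,
$$-\dot z_i=(g\cdot h)\sum_{k:\,z_k>0}G_{ik}\,g_k.\tag{7}$$
A neuron that is not live does not move. For a live neuron, the bias and every $z_i$ strictly decrease, while $\max_iz_i$ decays at relative rate at most $C|g|^2$. So a solution is obtained by joining solutions of at most $n$ linear equations.

The vector $V(w,g)$ is a subgradient of the convex function $\frac12(g\cdot h(w))^2$. Therefore
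$$\langle V(w,g)-V(w',g),\,w-w'\rangle\ge0.\tag{8}$$
This gives uniqueness and shows that $W(\tau;\cdot)$ is 1-Lipschitz. Let $\widetilde W$ be the solution driven by $\tilde g$. From (8) and $|\dot W|\le C|g|^2|W|$, we get
$$\|W(\tau)-\widetilde W(\tau)\|\le C\int_0^\tau|g-\tilde g|,\qquad|W(\tau;\omega)|\ge e^{-C\int_0^\tau|g|^2}.\tag{9}$$

The map $W/|W|$ is homotopic to the identity of the sphere, so it is onto. The functions $h_1,\dots,h_n$ are linearly independent because their kinks differ, and all are positive at $(0,\dots,0,1)$. Hence $K(\tau)$ is positive definite with positive entries. By (7), these entries are nonincreasing in $\tau$.

Define
$$\Gamma_i(\tau)=G_{ii}\int_0^\tau g_i^2,\qquad\hat h_i=e^{\Gamma_i}h_i(W).$$
By (7), $\hat h_i$ is nonincreasing. It is constant once the neuron fires on only one input.

*Proof of Proposition 2.* By (9) and Lemma 1(1), the map $g\mapsto\ell'(U(cK))$ is a contraction on short time intervals. So (4) has a unique solution as long as $cK$ is supercritical.

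Suppose that $g_i$ is the largest entry of $g$ at time $\tau$. Then
$$2g_i\le2U_i=c(Kg)_i\le Cce^{-\Gamma_i}g_i,$$
so $\Gamma_i(\tau)\le\log(Cc)$. Splitting time according to the largest entry gives
$$\int_0^{\tau_*}|g|^2\le n^2\log(Cc),\tag{10}$$
with $C$ independent of $c$. Thus $W$ converges uniformly to some $W_*$, and live neurons remain live in the limit. The homotopy argument applies to $W_*$, so $K_*$ is positive definite with positive entries.

If the top eigenvalue of $cK_*$ exceeded $2$, then $\tau_*<\infty$ would contradict maximality and $\tau_*=\infty$ would contradict (10). So it equals $2$.

Differentiating the constraint in (5) shows that it is equivalent to
$$K\beta=\mathbb E\big[A\,(|Jg|^2h-\dot h)\big].\tag{11}$$
Thus (5) is a linear equation for $A$ whose right side is bounded by $C|g|^2\|A\|$. Picard iteration gives a unique bounded solution. By (10) and Gronwall's inequality, it converges uniformly as $\tau\to\tau_*$. ∎

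We record two facts about $U(\tau):=U(cK(\tau))$. First, (3) and $K_*\le K\le K(0)$ show that all entries of $U(\tau)$ and $g(\tau)$ are comparable to $|U(\tau)|$, uniformly in $\tau$. Second, if $v$ is the unit Perron vector of $K_*$, then
$$U(\tau)\to0\quad\text{and}\quad U(\tau)/|U(\tau)|\to v\qquad\text{as }\tau\to\tau_*.\tag{12}$$
Indeed, a limit point $U\ge0$ satisfies $2U=cK_*\ell'(U)$. Pairing with $v$ gives $v\cdot(U-\ell'(U))=0$, so $U=0$. Limit points of $U/|U|$ are then nonnegative eigenvectors of $cK_*$ with eigenvalue $2$.

## C Proofs for gradient descent

Constants in this section may depend on the schedule and the data. Limits refer to $m\to\infty$.

Put $\alpha=ma$ and $\varepsilon=c/m^2$, so that $c\varepsilon=\eta^2$. Write $h_t=h(w_t)$ and $J_t=J(w_t)$. Once $c_t=c$, GD reads
$$\alpha_{t+1}=\alpha_t-c\,h_t\cdot g_t,\qquad w_{t+1}=w_t-\varepsilon\alpha_tJ_tg_t,\qquad g_t=\ell'(u_t),\qquad u_t=\langle\alpha_th_t\rangle-y.$$
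Given the sequence $g_t$, these recursions define $\alpha_t$ and $w_t$ for every starting point $\omega$. Let
$$K_t=\langle h_th_t^\top\rangle,\qquad\Theta_t=cK_t+\varepsilon\langle\alpha_t^2J_t^\top J_t\rangle.$$
Then $\Theta_t$ is $\eta$ times the tangent kernel.

A subscript $B$ marks constants that depend on a bound $\|\alpha_t\|\le B$. While $w_t$ is bounded, one step changes $\alpha_t$ by at most $C$, and changes $w_t$ and $K_t$ by at most $C_B\varepsilon$. Moreover,
$$u_{t+1}=u_t-cK_t\ell'(u_t)+O_B(\varepsilon|u_t|).\tag{13}$$

### C.1 Kernel regime

Write $\ell'(u_t)=D_tu_t$ with $D_t$ diagonal. For bounded $u_t$ we have $\kappa I\preceq D_t\preceq I$. So for small fixed $\delta$ and large $m$, (13) gives
$$\kappa I\preceq cK_t\preceq(2-2\delta)I\quad\Longrightarrow\quad|K_{t+1}^{-1/2}u_{t+1}|\le(1-\delta)\,|K_t^{-1/2}u_t|.\tag{14}$$
If $c\lambda_1<2$, induction now shows that $u_t$ decays geometrically, $\|\alpha_t\|\le C$ and $\|w_t-\omega\|\le C\varepsilon$. The parameters converge, and $\alpha_\infty$ is within $O(\varepsilon)$ of the span of the $h_i(\omega)$. Interpolation then forces $\alpha_\infty\to A(0)$. This proves Theorem 1 in the kernel regime.

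### C.2 EoS regime: removing the oscillation

Define the centered parameters and the defect $\rho_t$ by
$$q_t=\Theta_t^{-1}u_t,\qquad\bar w_t=w_t-\varepsilon\alpha_tJ_tq_t,\qquad\bar\alpha_t=\alpha_t-c\,h_t\cdot q_t,\qquad\rho_t=g_t-q_t+q_{t+1}.$$
The size of a kink crossing is measured by $R_t=\varepsilon|\alpha_t||u_t|\,\mathbb 1\{J_{t+1}\ne J_t\}$.

**Lemma 2** (kink crossings are negligible). *Suppose that for $s\le t\le T$:*

- *$c_t=c$, $\|w_t\|\le\Lambda$, $|u_t|\le\Lambda$, $K_t\succeq I/\Lambda$ and $\|\alpha_t\|\le B$;*
- *all entries of $(-1)^tg_t$ and $(-1)^tq_t$ are at least $|u_t|/\Lambda$;*
- *$|u_{t+1}|\ge|u_t|/\Lambda$ if $t<T$.*

*Let $S=\varepsilon\sum|u_t|^2$, where all sums run over $s\le t<T$. If $\varepsilon$ is small in terms of $\Lambda$ and $B$, then*
$$\bar w_{t+1}-\bar w_t=\eta^2(h_t\cdot g_t)\,J_{t+1}q_{t+1}+\mathrm{err}_t,\qquad\Big\|\sum\big(|\mathrm{err}_t|+R_t\big)\Big\|\le C_B\,\varepsilon(1+S),\tag{15}$$
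$$|\rho_t|+\|\bar\alpha_{t+1}-\bar\alpha_t\|\le C\varepsilon(1+\|\alpha_t\|)|u_t|^2+C_B\langle R_t\rangle,\tag{16}$$
$$\|\alpha_T\|\le C(1+\|\alpha_s\|)\,e^{CS}.\tag{17}$$
*The constant $C$ depends on $\Lambda$ but not on $B$. No constant depends on $T-s$.*

*Proof.* Write $\Delta$ for the increment from $t$ to $t+1$. Substituting the definitions gives the exact identities
$$\Delta\bar w=\eta^2(h_t\cdot g_t)J_{t+1}q_{t+1}-\varepsilon\alpha_t(\Delta J)q_{t+1}-\varepsilon\alpha_tJ_t\rho_t,\tag{18}$$
$$\Delta\bar\alpha=-c\,h_t\cdot\rho_t-c\,\Delta h\cdot q_{t+1},\tag{19}$$
$$\Theta_t\rho_t=(\Delta u+\Theta_tg_t)-(\Delta\Theta)q_{t+1}.\tag{20}$$

*Proof of (16).* We have $|\Delta\alpha|+|q_{t+1}|\le C|u_t|$ and $|\Delta h|\le C\varepsilon|\alpha_t||u_t|$. Also $\Delta h=J_t^\top\Delta w+O(R_t)$, because $h$ is linear where $J$ is constant. Expanding $\Delta u=\langle\Delta\alpha\,h_t+\alpha_t\Delta h+\Delta\alpha\,\Delta h\rangle$ gives
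$$|\Delta u+\Theta_tg_t|\le C\varepsilon\|\alpha_t\||u_t|^2+C_B\langle R_t\rangle.$$
Similarly,
$$|\Delta\Theta|\le C\varepsilon(1+\|\alpha_t\|)|u_t|+C\varepsilon\big\langle\alpha_t^2\,\mathbb 1\{\Delta J\ne0\}\big\rangle.$$
Now (20) and (19) give (16).

*Proof of (15).* Fix $\omega$. If $\alpha_tg_t>0$, no preactivation increases, by (A2). The nonzero columns of $\Delta J$ are then $-\tilde x_i$, and $\alpha_tq_{t+1}<0$. If $\alpha_tg_t<0$, both signs are reversed. In either case,
$$-\varepsilon\alpha_t(\Delta J)q_{t+1}=-\varepsilon|\alpha_t|\sum_{i\text{ switches}}|q_{t+1,i}|\,\tilde x_i,$$
where $i$ *switches* if column $i$ of $\Delta J$ is nonzero.

Fix $i$ and pair (18) with $\tilde x_i$. The first term is nonpositive, since $g_t$ and $q_{t+1}$ have opposite signs. The second is nonpositive, and it is at most $-R_t/\Lambda^2$ when $i$ switches. The third is at most $C_B\varepsilon|\rho_t|$.

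When $i$ switches, both $z_i(\bar w_t)$ and $z_i(\bar w_{t+1})$ are $O_B(\varepsilon)$. Sum the increments from the first switch of $i$ to the last, and then sum over $i$. This gives
$$\Big\|\sum R_t\Big\|\le C_B\,\varepsilon\Big(1+\sum|\rho_t|\Big).$$
By (16), $\sum|\rho_t|\le C_B(S+\|\sum R_t\|)$. For small $\varepsilon$ the last term can be absorbed on the left. Since $|\mathrm{err}_t|\le CR_t+C_B\varepsilon|\rho_t|$, we obtain (15).

*Proof of (17).* We have $\|\alpha_t-\bar\alpha_t\|\le C$. For small $\varepsilon$, (15) gives $C_B\sum\langle R_t\rangle\le1+S$. Apply Gronwall's inequality to (16). ∎

### C.3 EoS regime: the bouncing phase

Replacing $y$ by $-y$ only changes the signs of $u_t$, $\alpha_t$ and $A$. So we may assume that $(-1)^tu_t^\circ\to U(cK(0))$. Put $p_t=(-1)^tu_t$.

**Lemma 3** (averaging). *Fix $\tau_1<\tau_*$. There are iterations $t_1=t_1(m)$ such that $\|w_{t_1}-W(\tau_1)\|\to0$, $p_{t_1}\to U(\tau_1)$, and*
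$$\big\langle\bar\alpha_{t_1}\,\sigma(\langle w_{t_1},\tilde x\rangle)\big\rangle\to\mathbb E\big[A(\tau_1)\,\sigma(\langle W(\tau_1),\tilde x\rangle)\big]\quad\text{for every }x.$$
*Moreover, $\limsup_m\|\alpha_{t_1}\|$ is bounded independently of $\tau_1$.*

*Proof. Step 1: a priori bounds.* For any fixed $t_0$ after the schedule has become constant, we have $u_{t_0}\to u^\circ_{t_0}$ and $\|w_{t_0}-\omega\|\to0$. Also $\alpha_{t_0}\to h(\omega)\cdot K(0)^{-1}(u^\circ_{t_0}+y)$ uniformly. This limit is bounded independently of $t_0$, and $\bar\alpha_{t_0}\to A(0)$.

Let $\tau(t)=\eta^2(t-t_0)/2$, and let $t_1$ be the last $t$ with $\tau(t)\le\tau_1$. Let $T$ be the first $t\in[t_0,t_1]$ at which
$$\|w_t-W(\tau(t))\|>r\qquad\text{or}\qquad\|\alpha_t\|>B/2,$$
with $T=t_1$ if there is none. For large $B$ and $m$, the bounds $2r$ and $B$ hold through time $T$.

The maps $W(\tau)$ are uniformly Lipschitz, so weak convergence of $\nu_m$ gives
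$$|K_t-K(\tau(t))|\le C\|w_t-W(\tau(t))\|+o(1).\tag{21}$$
For small $r$, the matrices $cK_t$ thus lie in a compact set of supercritical matrices. By (13), Lemma 1(2) applies with $\zeta=C_B\varepsilon$.

Fix a small $\kappa_0$ independent of $\tau_1$. Taking $r$ small and $t_0$ large, both depending on $\tau_1$, we obtain for $t_0\le t\le T$
$$|p_t-U(\tau(t))|\le\kappa_0|U(\tau(t))|,\qquad|K_t-K(\tau(t))|\le\kappa_0.$$
Recall that $(cK)^{-1}U=g/2$, and that the entries of $U$ and $g$ are comparable to $|U|$. So the hypotheses of Lemma 2 hold on $[t_0,T]$, with $\Lambda$ independent of $B$ and $\tau_1$. By (10), $S\le C\int|g|^2+o(1)\le C$. Hence (17) gives $\|\alpha_T\|\le C$, and we fix $B>2C$.

*Step 2: the hidden layer.* Put
$$E_t=\bar w_t-W(\tau(t)),\qquad\delta_t=\max_{t_0\le s\le t}\|E_s\|,\qquad\xi_t=\delta_t+\theta^{t-t_0}+o(1).$$
Lemma 1(2) and (21) give
$$(-1)^tg_t=g(\tau(t))+O(\xi_t),\qquad(-1)^tq_t=\tfrac12g(\tau(t))+O(\xi_t).\tag{22}$$
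Substituting into (15),
$$E_{t+1}-E_t=-\int_{\tau(t)}^{\tau(t+1)}\big[V(w_{t+1},g(\tau))-V(W(\tau),g(\tau))\big]\,d\tau+O(\eta^2\xi_t)+\mathrm{err}_t.$$
Within this step, $E_t=w_{t+1}-W(\tau)+O(\varepsilon)$ and $|E_{t+1}-E_t|=O(\varepsilon)$. So monotonicity (8) yields
$$|E_{t+1}|^2-|E_t|^2\le C\eta^2(\delta_t\xi_t+\varepsilon)+C|\mathrm{err}_t|.$$
Sum this inequality, use (15), and take the supremum over $\omega$. We get $\delta_t^2\le C\eta^2\sum_{t_0\le s<t}\delta_s^2+o(1)$. Gronwall's inequality gives $\delta_T\to0$. Thus $T=t_1$, and the first two claims follow.

*Step 3: the output layer.* By (15) and (16), we can write $-c\rho_t=\frac12\eta^2\beta_t+\rho_t'$, with $\beta_t$ uniformly bounded and $\sum|\rho'_t|=O(\varepsilon)$. Equations (19) and (22) then give
$$\bar\alpha_{t+1}-\bar\alpha_t=\frac{\eta^2}2\Big[h_t\cdot\beta_t-|J_tg|^2\Big(\bar\alpha_t+(-1)^t\frac c2\,h_t\cdot g\Big)\Big],\qquad g=g(\tau(t)),$$
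up to errors whose absolute values sum to $o(1)$. Pass to a subsequence along which the step function $\tau(t)\mapsto\beta_t$ converges weak-$*$ in $L^\infty$ to some $\beta$.

Let $\omega^{(m)}\to\omega$, where $\max_iz_i(\omega)\ne0$. This excludes a null set of $\omega$. By (7), no $z_i(W(\tau;\omega))$ vanishes outside a finite set of times. Away from those times, Step 2 shows that $J_t(\omega^{(m)})=J(W(\tau(t);\omega))$ for large $m$. So the alternating term sums to $o(1)$. By Arzelà–Ascoli, $\bar\alpha_t(\omega^{(m)})$ converges uniformly in time to the solution $\tilde A(\tau;\omega)$ of the scalar linear equation in (5), driven by this $\beta$.

We now use the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) in the following form. Suppose that $\phi_m$ are uniformly bounded, and that $\phi_m(\omega^{(m)})\to\phi(\omega)$ whenever $\omega^{(m)}\to\omega$ with $\omega$ outside a $\nu$-null set. Then $\int\phi_m\,d\nu_m\to\int\phi\,d\nu$.

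This gives the displayed convergence of the lemma at every $\tau\le\tau_1$, with $\tilde A$ in place of $A$. Since $\langle\bar\alpha_th_t\rangle=y+O(\varepsilon)$, the function $\tilde A$ satisfies the constraint in (5). By uniqueness, $\tilde A=A$ along every such subsequence. ∎

### C.4 EoS regime: the convergence phase

*Proof of Theorem 1. Step 1: a trapping region.* The matrix $cK_*-I$ fixes $v$ and strictly contracts $v^\perp$. Choose a closed circular cone $\mathcal C$ around $v$ so narrow that, for $p\in\mathcal C$, all entries of $p$ and $K_*^{-1}p$ are at least $\kappa|p|$. Let
$$\mathcal T=\{p\in\mathcal C:|K_*^{-1/2}p|\le r_1\}.$$

Suppose that $p_t\in\mathcal T$, $\|w_t-W_*\|\le r_2$ and $\|\alpha_t\|\le B$. By (13), $p_{t+1}$ differs from $(cK_*-I)p_t$ by an arbitrarily small multiple of $|p_t|$, provided that $r_1,r_2$ are small and $m$ is large. So $p_{t+1}\in\mathcal C$ and $|p_{t+1}|\ge|p_t|/2$.

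For $0\ne p\in\mathcal C$, we have $H_{cK_*}(p)=(cK_*D-I)p$ with $0\prec D\prec I$. Thus $H_{cK_*}$ strictly decreases $|K_*^{-1/2}p|$, and it maps the compact set $\mathcal T$ into the open ball of radius $r_1$ in this norm. Taking $r_2$ small in terms of $r_1$, we conclude that $p_{t+1}\in\mathcal T$. In this region, Lemma 2 applies with a fixed $\Lambda$.

Since $W_*/|W_*|$ is onto, there is an open cap $\Omega$ on which every $z_i(W_*)$ is bounded below by a positive constant. We take $r_2$ so small that this remains true for $w_t$.

*Step 2: the remaining movement is small.* Let $\delta\ll r_2$. By (12), we can choose $\tau_1$ so that $U(\tau_1)$ is interior to $\mathcal T$ and
$$\|W(\tau_1)-W_*\|+\|A(\tau_1)-A_*\|\le\delta.$$
Take $t_1$ from Lemma 3, and put $S_t=\varepsilon\sum_{t_1\le s<t}|u_s|^2$. Let $T$ be the first time after $t_1$ at which $\|w_t-W_*\|>r_2/2$ or $\|\alpha_t\|>B/2$. Constants below do not depend on $\delta$.

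The main term in (15) never increases a preactivation. On $\Omega$, it decreases each one by at least $\kappa\varepsilon|u_t|^2$. So for $t\le T$,
$$z_i(w_t)\le z_i(w_{t_1})-\kappa S_t\mathbb 1_\Omega+C_B\varepsilon(1+S_t).$$
For large $m$, every entry of $K_t-K_*$ is therefore at most $C\delta-\kappa S_t$.

Once $S_t\ge C'\delta$ for a suitable $C'$, this gives $0\le K_t\le(1-\delta)K_*$ entrywise. By Perron–Frobenius, $cK_t\preceq(2-2\delta)I$ from then until $T$, so (14) applies. Hence, for all $t\le T$ and large $m$,
$$S_t\le C'\delta+C\varepsilon/\delta\le2C'\delta.$$
Now (15) gives $\|w_t-W_*\|\le C\delta<r_2/2$. Also (17) gives $\|\alpha_t\|\le C<B/2$, once $B$ is fixed large enough. So $T=\infty$.

*Step 3: conclusion.* We have $\sum_t|u_t|^2<\infty$, so $u_t\to0$. By (15) and (16), the increments of $\bar w_t$ and $\bar\alpha_t$ are absolutely summable. Thus GD converges to a global minimizer, and
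$$\|w_\infty-W_*\|+\|\alpha_\infty-\bar\alpha_{t_1}\|\le C\delta,\qquad\|\alpha_\infty\|\le C.$$
Apply Lemma 3, letting $m\to\infty$ and then $\delta\to0$. This proves parts 1 and 3. Part 2 follows from $\Theta_\infty=cK_\infty+O(\varepsilon)$. ∎

## D Proofs for the learned network

In this section, constants do not depend on $c$. In D.1 and D.2, limits refer to $c\to\infty$.

### D.1 One input per neuron

*Proof of Theorem 2. Step 1: the polygonal flow.* While a neuron fires on the set $I$, the flow $W^\circ$ moves it in the direction $-\sum_{i\in I}\tilde x_i$. Since $G_{ii}\ge1$, we have $|h(W^\circ)|\lesssim e^{-\tau}$. So $W^\circ$ has a limit $P$, with $\|W^\circ(\tau)-P\|\lesssim e^{-\tau}$ and $h(P\omega)=0$.

Call a corner or the endpoint of the polygon a *tie* if two positive preactivations reach zero there together. We claim that almost no $\omega$ has a tie. Fix the sequence of firing sets before the first tie, and fix the tied pair $i,k$. The tie lies in the subspace $\{z_i=z_k=0\}$ of dimension $d-1$. Going backward, each earlier corner is a linear function of the next: it is the intersection of a line with a hyperplane $\{z_l=0\}$, and the two are transversal by (A2). The starting point has one further degree of freedom. So $\omega$ lies in one of finitely many subspaces of $\mathbb R^{d+1}$ of dimension at most $d$.

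For a live $\omega$ without ties, exactly one $z_i(P\omega)$ is zero and the others are negative. Given the sequence of firing sets, $P$ is linear. So each negative preactivation is the value at $\omega$ of one of finitely many nonzero linear forms. Therefore
$$\nu\{\omega\text{ live}:\ z_k(P\omega)\ge-s\text{ for at least two }k\}\lesssim s.\tag{23}$$

*Step 2: comparison with the threshold flow.* By (3), $U_i/\ell'(U_i)\ge cK_{ii}/2$. By (A1), the function $s(1-\ell'(s))/\ell'(s)$ is bounded on $s>0$. So
$$1-g_i\le\frac{C}{cK_{ii}}.\tag{24}$$

By surjectivity and (9), some unit $\omega$ has $W(\tau;\omega)=(0,\dots,0,s)$ with $s\ge e^{-C\tau}$. Since $W(\tau)$ is 1-Lipschitz, all $h_i$ are at least $s/2$ on a cap of radius $\kappa s$. Hence $K_{ii}(\tau)\gtrsim e^{-C'\tau}$.

Put $\tau_0=\gamma\log c$, with $\gamma\le1/4$ small. For large $c$, we then have $\tau_0<\tau_*$, and on $[0,\tau_0]$
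$$cK_{ii}\gtrsim c^{1/2},\qquad1-g_i\lesssim c^{-1/2},\qquad e^{\Gamma_i}\le c^{1/4}.$$
By (9), $\|W-W^\circ\|\lesssim c^{-1/2}\log c$ on this interval.

By (7), $|\dot W|\lesssim-\dot z_i$ for every $i$. Choose an $i$ on which the neuron fires until $\tau_*$. The movement after $\tau_0$ is then at most $Ch_i(W(\tau_0))\lesssim e^{-\tau_0}$. So $\|W(\tau)-P\|\lesssim e^{-\min(\tau,\tau_0)}$ for all $\tau\le\tau_*$.

Let $\mathcal M(\tau)$ be the set of live $\omega$ for which $W(\tau;\omega)$ has at least two nonnegative preactivations. These sets decrease with $\tau$, and (23) gives
$$\nu(\mathcal M(\tau))\lesssim e^{-\tau}+c^{-\gamma}\quad(\tau<\tau_*),\qquad\nu(\mathcal M(\tau_*))\le\nu(\mathcal M(\tau_0))\lesssim c^{-\gamma}.\tag{25}$$
The same bounds hold for the law of $\omega_1/|\omega_1|$, which has bounded density.

For a live $\omega\notin\mathcal M(\tau_*)$, one preactivation of $W_*(\omega)$ is strictly positive and the rest are strictly negative. Theorem 1(1) and the law of large numbers finish the proof. ∎

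### D.2 The lookup table

*Proof of Theorem 3.* By convex position, the open set $O_i=\{\omega:z_i(\omega)>0>z_k(\omega)\text{ for }k\ne i\}$ is nonempty. On $O_i$, the function $\hat h_i$ is constant in time and the other $\hat h_k$ vanish. Hence the matrix $\widehat K=\mathbb E[\hat h\hat h^\top]$, whose entries are $e^{\Gamma_i+\Gamma_k}K_{ik}$, satisfies
$$\kappa I\preceq\widehat K\preceq CI.\tag{26}$$
Outside $\mathcal M(\tau_0)$, the vector $\hat h$ is constant after $\tau_0$ and has at most one nonzero entry. So for $\tau\ge\tau_0$ and $i\ne k$,
$$\widehat K_{ik}(\tau)=O(c^{-\gamma}),\qquad\widehat K_{ii}(\tau)=\widehat K_{ii}(\tau_0)+O(c^{-\gamma}).\tag{27}$$

*Step 1: the kernel.* Since $cK_*\preceq2I$, (26) gives $e^{-\Gamma_i(\tau_*)}\lesssim c^{-1/2}$. By (27), the off-diagonal entries of $cK_*$ tend to zero. It remains to bound the diagonal from below.

Fix $\delta\in(0,1)$, and suppose that $cK_{ii}$ reaches $2-\delta$ at a time $\tau_2<\tau_*$. Then $\tau_2>\tau_0$. After $\tau_2$ we have $e^{2\Gamma_i}\gtrsim c$, and $2g_i\le c(Kg)_i$ gives
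$$\delta g_i^2\le\sum_{k\ne i}cK_{ik}\,g_ig_k.$$
If $g_k\ge1/2$, then $g_ig_k\le2g_k^2$. If $g_k<1/2$, then $cK_{kk}\le C$ by (24), so $cK_{ik}\lesssim c^{-\gamma}$ by (26) and (27). Thus
$$\delta g_i^2\le2\sum_{k\ne i}cK_{ik}g_k^2+Cc^{-\gamma}|g|^2.$$

On $\{z_i>0\}$, (7) gives $-\frac{d}{d\tau}\hat h_i\ge e^{\Gamma_i}G_{ik}g_k^2h_k$ for $k\neq i$. Multiplying by $2\hat h_i$ and averaging,
$$-\frac{d}{d\tau}\widehat K_{ii}\ge2G_{ik}e^{2\Gamma_i}K_{ik}g_k^2\gtrsim cK_{ik}g_k^2.$$
Integrate the last two displays, using (27) and (10). We get
$$\delta\,\big(\Gamma_i(\tau_*)-\Gamma_i(\tau_2)\big)\lesssim c^{-\gamma}\log c.$$
With (27), this shows that $c(K_*)_{ii}\ge2-\delta-o(1)$. Part 1 follows, and by (26), $e^{\Gamma_i(\tau_*)}\asymp\sqrt c$.

*Step 2: the size of the output weights.* Put
$$\pi_k=(|Jg|^2-\dot\Gamma_k)\,\hat h_k-\frac d{d\tau}\hat h_k.$$
This function vanishes outside $\mathcal M(\tau)$. Since $\hat h_k$ is monotone, (25) and (10) give
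$$\int_0^{\tau_*}\mathbb E|\pi_k|\lesssim1+\int_0^{\tau_*}|g|^2\,\nu(\mathcal M(\tau))\,d\tau\lesssim1.$$
Using $\mathbb E[Ah_k]=y_k$, we can rewrite (11) as
$$e^{\Gamma_k}(K\beta)_k=2y_k\frac d{d\tau}e^{\Gamma_k}+\mathbb E[A\pi_k].$$
By (26),
$$\|h\cdot\beta\|\lesssim\sum_k\Big(\frac d{d\tau}e^{\Gamma_k}+\|A\|\,\mathbb E|\pi_k|\Big).$$
The other term in (5) only decreases $|A|$. Gronwall's inequality gives $\|A(\tau)\|\lesssim\max_ke^{\Gamma_k(\tau)}$. In particular,
$$\|A(\tau_0)\|\lesssim c^{1/4},\qquad\|A_*\|\lesssim c^{1/2}.\tag{28}$$

*Step 3: the limit of the output weights.* Consider a neuron outside $\mathcal M(\tau_0)$ that fires on $x_i$ at time $\tau_0$. After $\tau_0$, it has $|Jg|^2=\dot\Gamma_i$ and $\dot h_i=-\dot\Gamma_ih_i$. So $\frac d{d\tau}(A/h_i)=\beta_i$, and
$$A_*=\mu_i\,h_i(W_*)+O(c^{1/4}),\qquad\mu_i:=\int_{\tau_0}^{\tau_*}\beta_i.$$
Insert this into $y_i=\mathbb E[A_*h_i(W_*)]$. Using $h_i(W_*)\lesssim c^{-1/2}$, (25) and (28),
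$$y_i=\mu_i\big((K_*)_{ii}+O(c^{-1-\gamma})\big)+O(c^{-\gamma}).$$
Hence $\mu_i/c\to y_i/2$.

For a live $\omega$ without ties, there is a fixed time at which $W^\circ$ has one positive and $n-1$ negative preactivations. For large $c$, the same holds for $W$, and $\hat h$ is constant afterwards. So $\hat h_i(\tau_*)\to\varphi_i$ almost everywhere and boundedly. Part 1 then gives $\sqrt c\,h_i(W_*)\to\varphi_i\sqrt{2/\mathbb E\varphi_i^2}$. Therefore
$$\frac{A_*}{\sqrt c}\to\sum_i\frac{y_i\varphi_i}{\sqrt{2\,\mathbb E\varphi_i^2}}$$
almost everywhere and boundedly. Both sides vanish on neurons that are not live. Since $W_*\to P$ uniformly, part 3 follows.

*Step 4: the convex hull.* The constraint in (5) gives $F_c(x_i)=y_i$. Let $x$ be any other point of the hull. By convexity, $\sigma(\langle W_*,\tilde x\rangle)\le\max_kh_k(W_*)\lesssim c^{-1/2}$. By (28), the integrand defining $F_c(x)$ is thus bounded.

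For almost every live $\omega$, we have $\langle P\omega,\tilde x\rangle<0$, because $x$ is a convex combination involving at least two inputs. So the integrand vanishes for large $c$. Dominated convergence proves part 2.

*Step 5: the test loss.* We have $|F_c(x)|\lesssim\sqrt c\,(1+|x|)$, $\ell(s)\le|s|$, and $\ell(s)/|s|\to1$ as $|s|\to\infty$. The limit in part 4 follows by dominated convergence.

For positivity, let $\xi\ne0$ be the velocity of the curve at $x_i$. If $k\ne i$, then $z_i(P\omega)<0$ almost everywhere on $\{\varphi_k>0\}$. So all directional derivatives of $\psi_k$ vanish at $x_i$. The derivatives of $\psi_i$ in the directions $\xi$ and $-\xi$ add up to a positive multiple of
$$\mathbb E\big[\varphi_i\,|\langle P\omega,(\xi,0)\rangle|\big].$$
On $O_i$, we have $\varphi_i>0$, and $P$ is the orthogonal projection onto $\tilde x_i^\perp$. Since $(\xi,0)$ is not parallel to $\tilde x_i$, this expectation is positive. So the Lipschitz function $\sum_ky_k\psi_k$ is nonzero somewhere on the curve, and hence on a set of positive probability for $X$. ∎

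### D.3 Orthonormal inputs

*Proof of Proposition 3.* Here we use the Gaussian vector $\omega=(\xi,b_0)$ itself. By symmetry and uniqueness, all entries of $g$ are equal. Since $G=I+\mathbf 1\mathbf 1^\top$, equation (7) shows that all positive preactivations of a neuron move at the same speed. So $h_i=\sigma(\xi_i+b)$ for a scalar $b$ with $b(0)=b_0$. In the time $s=n^2\int g_1^2$,
$$\frac{db}{ds}=-\bar\sigma_n(b)\Big(\Phi_n(b)+\frac1n\Big),$$
where $\bar\sigma_n(b)$ and $\Phi_n(b)$ are the averages over $i$ of $\sigma(\xi_i+b)$ and $\mathbb 1\{\xi_i+b>0\}$.

By the uniform law of large numbers, $b(s)$ converges in probability, locally uniformly in $s$, to the solution of $b'=-\bar\sigma(b)\Phi(b)$ with $b(0)=0$. That solution decreases to $-\infty$.

The Perron vector of $K$ is constant, so the top eigenvalue of $cK$ equals $c'\,\mathbb E\,\bar\sigma_n(b(s))^2$. This is nonincreasing in $s$. By uniform integrability it converges to $c'\bar\sigma(b(s))^2$, which decreases strictly from $c'/(2\pi)>2$ to $0$. The flow ends when the eigenvalue equals $2$. So its final value of $s$ converges to the root of $c'\bar\sigma(b(s))^2=2$, and the firing probability $\mathbb E\,\Phi_n(b)$ converges to $\Phi(b)$ at that root. ∎
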